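\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Risk of Test-Time Adaptation for\\ Batch Normalization Statistics in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimura (2025) proved a generalization bound for test-time adaptation (TTA) of a single Batch Normalization (BN) mean, with a mixing weight that depends on the unknown distribution shift.
We prove a bound for all means and variances of a network with $D$ BN layers of arbitrary width, with a weight selected from the test batch.
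Let $\Delta$ be the shift of the statistics and $r$ their sampling error, both aggregated over the layers with Lipschitz weights.
For adaptation of the means, the excess risk is of order $\min\{\sqrt D\,\Delta,\sqrt{\Delta r},r\}$ whenever this quantity is below the per-layer range of the activations.
A matching lower bound holds for every method, with no logarithmic gap.
The middle regime does not occur for one layer, and in it the one-layer weight can lose a factor of order $D^{1/4}$.
We also determine the exact asymptotic minimax constant in the worst case over networks, and a weight that attains it.
The proofs rest on the fact that the estimating equation for the BN statistics of a deep network is strongly monotone, with modulus $1/2$ at every depth.
\end{abstract}

\section{Introduction}
A network with Batch Normalization (BN)~\cite{ioffe} stores a mean and a variance for each normalized channel.
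Under distribution shift these values become inaccurate, and test-time adaptation (TTA) replaces them by statistics of an unlabeled test batch~\cite{li} or by a mixture of training and test statistics~\cite{schneider,lim}.
The basic statistical questions are how to choose the mixing weight and how much risk remains.

The closest earlier result is the generalization bound of Kimura~\cite[Theorem 3.3]{kimura}.
For one scalar mean, with the variance frozen, it bounds the excess risk by a Lipschitz factor times
\begin{equation}\label{eq:kimura}
\lambda^*(|\Delta_\mu|+t_P)+(1-\lambda^*)t_Q+\text{a skewness term}.
\end{equation}
Here $\Delta_\mu$ is the shift of the mean, $t_P$ and $t_Q$ are Bernstein radii of the training and test means, and the weight $\lambda^*$ is a function of the unknown $\Delta_\mu$.
Schneider et al.~\cite{schneider} bound a Wasserstein error of the mixed statistics in a Gaussian model, and Blanchard et al.~\cite{blanchard} obtain data-driven weights for combining high-dimensional sample means.
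These analyses concern features that do not depend on the estimates.
In a deep network, the input of each BN layer is computed from earlier statistics that were estimated on the same batch.
Huang et al.~\cite{huang} observed experimentally that errors in BN statistics accumulate across layers.
We are not aware of a finite-sample risk bound for BN TTA that accounts for this feedback.

In this study we give such a bound and show that it is optimal for adaptation of the means.
An error in the activations perturbs both the next input and the mean subtracted from it, so iterating a one-layer bound by the triangle inequality costs a factor $2$ per layer beyond the Lipschitz constants.
We show instead that the statistics of all layers jointly solve a strongly monotone equation.
Mixing with the training statistics is then Lavrentiev regularization of that equation, and our choice of weight is a form of the discrepancy principle; see~\cite{tautenhahn}.
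To pass from the batch to new inputs we use algorithmic stability~\cite{be}, which is known to follow from strong monotonicity~\cite{zhao}.

\subsection{Practical Relevance of Theoretical Results}
The rule in Theorem~\ref{thm:main} needs neither labels nor gradients nor knowledge of the shift.
For adaptation of the means it uses $O(\log(2D))$ forward passes, together with upper bounds on the Lipschitz constants and on the range of the activations.
Proposition~\ref{prp:fixed} shows that a deep network should trust the test batch more than the one-layer formula suggests.
When the ratio of shift to noise is small, the weight on the batch should be about this ratio, whereas the one-layer formula gives its square.
Theorems~\ref{thm:lower} and~\ref{thm:sharp} show that no other adaptation method has a better worst-case rate or constant.

\section{Preliminary}
Consider a network with $D$ BN layers and input $y\in\mathcal Y$:
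\begin{align*}
(z_1,b_1)&=F_0(y),\qquad (z_{l+1},b_{l+1})=F_l\big(\mathrm{BN}_l(z_l),b_l,y\big)\quad(1\le l<D),\\
f_\theta(y)&=F_D\big(\mathrm{BN}_D(z_D),b_D,y\big),\qquad \mathrm{BN}_l(z)=\gamma_l\frac{z-\mu_l}{s_l}+\beta_l .
\end{align*}
Operations on vectors act coordinatewise, $|\cdot|$ is the Euclidean norm, and the scale $s_l$ stands for $\sqrt{\text{variance}+\epsilon}$ with $\epsilon>0$.
The vector $b_l$ collects the channels that bypass the normalization.
The network has \emph{no skip connections} if there is no $b_l$ and $F_1,\dots,F_D$ do not use $y$.

The statistics $\theta=(\mu_l,s_l)_{l\le D}$ range over a product $\Theta$ of closed intervals on which $s_l\ge\underline s_l>0$.
The stored training statistics $\theta_P\in\Theta$ are treated as fixed.
Define the estimating function
\begin{equation}\label{eq:psi}
\psi(y,\theta)=\left(\mu_l-z_l,\ \ \frac12\Big(s_l-\frac{(z_l-\mu_l)^2+\epsilon}{s_l}\Big)\right)_{l\le D},\qquad z_l=z_l(y,\theta).
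\end{equation}
A coordinate whose interval is a single point is \emph{frozen}, and we omit it from $\theta$ and $\psi$.
In the \emph{mean-only} case, which is that of~\cite{kimura}, the means are unrestricted and the scales are frozen at $\underline s_l=s_{P,l}$.
We make two assumptions, which are the multilayer forms of those in~\cite{kimura}.

\medskip\noindent
\textbf{(A1)} For each $y$ and $1\le l\le D$, the map $(z,b)\mapsto F_l(\gamma_lz/\underline s_l+\beta_l,b,y)$ is $K_l$-Lipschitz. The loss is $L$-Lipschitz in the network output. Here $K_l,L>0$.

\medskip\noindent
Put $\Lambda_l=LK_l\cdots K_D$ and $\Lambda_{D+1}=L$.
On statistics we use the inner product $\ip{\theta}{\theta'}=\sum_l\Lambda_l^2(\mu_l\cdot\mu_l'+s_l\cdot s_l')$ and its norm $\|\cdot\|$.
For one scalar mean, $\Lambda_1$ is the Lipschitz factor that multiplies~\eqref{eq:kimura}.

\medskip\noindent
\textbf{(A2)} There is $B>0$ with $\|\psi(y,\theta)-\psi(y',\theta)\|\le B$ for all $y,y'\in\mathcal Y$ and $\theta\in\Theta$. In each channel whose scale is not frozen, $|z_l-\mu_l|/s_l\le M$ for all $y$ and $\theta$.

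\medskip\noindent
We write $G=\sqrt{D(1+M^2)}$, with $M=0$ and $G=\sqrt D$ in the mean-only case.
Assumption (A2) holds if $\mathcal Y$ and $\Theta$ are compact and the blocks are continuous.
For a mean-only network with no skip connections, it holds with $B=\sqrt D\,\Lambda_1\operatorname{diam}z_1(\mathcal Y)$.

Let $Y_1,\dots,Y_m$ be i.i.d.\ unlabeled inputs from the test distribution $Q$.
For $\lambda\in[0,1]$, the adapted statistics $\hat\theta_\lambda$ are computed in one forward pass.
If $z_{l,j}$ is the input of layer $l$ for $Y_j$ under the statistics already computed, then
\begin{equation}\label{eq:update}
\begin{aligned}
\hat\mu_l&=\clip\Big(\lambda\mu_{P,l}+\frac{1-\lambda}m\sum_{j=1}^mz_{l,j}\Big),\qquad \hat v_l=\frac1m\sum_{j=1}^m(z_{l,j}-\hat\mu_l)^2,\\
\hat s_l&=\clip\left(\frac{\lambda s_{P,l}+\sqrt{\lambda^2s_{P,l}^2+(1-\lambda^2)(\hat v_l+\epsilon)}}{1+\lambda}\right),
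\end{aligned}
\end{equation}
where $\clip$ projects each coordinate onto its interval.
Thus $\hat\theta_1=\theta_P$, and $\hat\theta_0$ is ordinary test-batch normalization, clipped to $\Theta$.
The population statistics $\theta_Q$ are defined by the same pass with $\lambda=0$ and with expectations under $Q$ in place of batch averages.

Let $\mathcal R$ be the expected loss on a new labeled example from $Q$, and set
\begin{gather*}
\Ex(f)=\mathcal R(f)-\mathcal R(f_{\theta_Q}),\qquad \Delta=\|\theta_Q-\theta_P\|,\qquad
\sigma^2=\E\|\psi(Y,\theta_Q)-\E\psi(Y,\theta_Q)\|^2 .
\end{gather*}
We assume $\mathcal R(f_{\theta_Q})$ is finite, and note that $\sigma^2\le B^2/2$.
The baseline in~\cite[Theorem 3.3]{kimura} is written as a training risk, but the proof there compares with the network that uses the true test mean, as we do.
The two baselines agree when renormalization undoes the shift exactly.

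\section{Main Results}
We first establish the monotonicity of~\eqref{eq:psi} and analyze a fixed weight.
We then select the weight from the data, and finally prove lower bounds.
All proofs are in the appendix.

\subsection{Strong Monotonicity for BN TTA}
\begin{lemma}\label{lem:mono}
For all $y\in\mathcal Y$ and $\theta,\theta'\in\Theta$,
\begin{align}
L^2|f_\theta(y)-f_{\theta'}(y)|^2+\|\theta-\theta'\|^2&\le2\ip{\psi(y,\theta)-\psi(y,\theta')}{\theta-\theta'},\label{eq:mono}\\
L|f_\theta(y)-f_{\theta'}(y)|&\le G\|\theta-\theta'\|.\label{eq:lip}
\end{align}
\end{lemma}
Inequality~\eqref{eq:mono} is a dissipation inequality in the sense of control theory~\cite{willems}.
It needs no smoothness or convexity of the blocks, and it controls the output without the factor $G$ that appears in~\eqref{eq:lip}.
To apply it, write
\[
\xi=\frac1m\sum_{j=1}^m\psi(Y_j,\theta_Q)-\E\psi(Y,\theta_Q),\qquad
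\Gamma(\theta,\theta')^2=\frac{L^2}m\sum_{j=1}^m|f_\theta(Y_j)-f_{\theta'}(Y_j)|^2 .
\]

\begin{lemma}\label{lem:compare}
Let $\lambda,\lambda'\in[0,1)$, $\kappa=\lambda/(1-\lambda)$ and $\kappa'=\lambda'/(1-\lambda')$.
Let $(\theta',\phi)$ be either of the pairs
\[
\big(\theta_Q,\ \kappa(\theta_Q-\theta_P)+\xi\big),\qquad \big(\hat\theta_{\lambda'},\ (\kappa-\kappa')(\hat\theta_{\lambda'}-\theta_P)\big).
\]
Then
\begin{equation}\label{eq:compare}
\Gamma(\hat\theta_\lambda,\theta')^2\le\frac{\|\phi\|^2}{1+2\kappa},\qquad
\|\hat\theta_\lambda-\theta'\|\le\frac{2\|\phi\|}{1+2\kappa},\qquad
\|\hat\theta_\lambda-\theta_P\|\le\Delta+\frac{2\|\xi\|}{1+2\kappa}.
\end{equation}
Moreover, replacing one input of the batch moves $\hat\theta_\lambda$ by at most $2B/(m(1+2\kappa))$.
\end{lemma}

\begin{proposition}\label{prp:fixed}
Let $v=\sigma^2/m$. For each $\lambda\in[0,1)$,
\[
\big(\E\,\Ex(f_{\hat\theta_\lambda})^2\big)^{1/2}\le\sqrt{E(\lambda)}+\frac{2GB}m\,\frac{1-\lambda}{1+\lambda},\qquad
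E(\lambda)=\frac{\lambda^2\Delta^2+(1-\lambda)^2v}{1-\lambda^2}.
\]
In the mean-only case, $E(\lambda)$ may be replaced by $(1-\lambda^{2D})E(\lambda)$.
If $\Delta,v>0$, the minimum of $E$ and its minimizer are
\begin{equation}\label{eq:c}
c(\Delta,v)=\frac{\sqrt{\Delta^4+4\Delta^2v}-\Delta^2}2,\qquad \lambda^\circ=1-\frac{c(\Delta,v)}v .
\end{equation}
\end{proposition}

\begin{remark}
For $D=1$ the mean-only criterion is $\lambda^2\Delta^2+(1-\lambda)^2v$.
Its minimizer $\lambda^*=v/(\Delta^2+v)$ is the weight of~\cite{kimura} for exact training statistics and zero skewness.
Depth multiplies this criterion by $1+\lambda^2+\dots+\lambda^{2D-2}$, because a layer with weight $\lambda$ passes on the fraction $\lambda$ of the mean error it receives.
When $\Delta^2\ll v$, we have $1-\lambda^*\approx\Delta^2/v$ but $1-\lambda^\circ\approx\Delta/\sqrt v$.
\end{remark}

\subsection{Generalization Bound for BN TTA with a Data-Driven Weight}
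Fix $\delta\in(0,1)$, let $k=\lceil\ln(4/\delta)\rceil$, and choose a radius $r$ with
\begin{equation}\label{eq:r}
\min\{t_Q,B\}\le r\le B,\qquad t_Q=\sigma\sqrt{\frac{2k}m}+\frac{2Bk}{3m}.
\end{equation}
If $m\ge4k$, the choice $r=2B\sqrt{k/m}$ satisfies~\eqref{eq:r} for every $Q$.
The selection rule halves the weight on the test batch until the shift becomes significant.
Let $\lambda_j=1-2^{-j}$ and $J=\lceil\log_2G^2\rceil$.
We set $\hat\lambda=\lambda_j$ for the first $j\in\{0,\dots,J\}$ such that
\begin{equation}\label{eq:rule}
\|\hat\theta_{\lambda_j}-\theta_P\|>3(1-\lambda_j)\,r,
\end{equation}
and $\hat\lambda=1$ if there is no such $j$.
The adapted network is $f^{\mathrm{TTA}}=f_{\hat\theta_{\hat\lambda}}$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and~\eqref{eq:r}, and let
\[
\rho=\min\big\{G\Delta,\ \sqrt{\Delta r},\ r\big\}.
\]
With probability at least $1-\delta$,
\[
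\big|\mathcal R(f^{\mathrm{TTA}})-\mathcal R(f_{\theta_Q})\big|\le44\rho+294\,\frac{GBk}m\Big(\frac\rho r\Big)^2 .
\]
In particular, if $m\ge4k$, $r=2B\sqrt{k/m}$ and $\rho\le B/G$, the right-hand side is at most $118\rho$.
\end{theorem}

Lemma~\ref{lem:compare} controls the error on the batch, and the next lemma transfers this control to new inputs.
It is a constant-factor relative of the high-probability stability bounds in~\cite{bkz,nguyen}, the second of which is also free of logarithmic factors.
Comparing moments through a few sample points at a time is an idea used in adaptive data analysis~\cite{dwork}.

\begin{lemma}\label{lem:transfer}
Let $g_S:\mathcal Y\to[0,\infty)$ depend symmetrically on $S=(Y_1,\dots,Y_m)$, and suppose that replacing one input changes $g_S$ by at most $\omega$ at every point.
Let $\Omega$ be an event, determined by $S$, on which $m^{-1}\sum_jg_S(Y_j)\le a$ and $g_S\le A$ everywhere.
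Then, for each integer $p\ge1$,
\[
\mathbb P\Big(\Omega\cap\Big\{\int g_S\,dQ>\e\big(a+2p\omega+pA/m\big)\Big\}\Big)\le\e^{-p}.
\]
\end{lemma}

\begin{remark}
Consider the mean-only case with weighted shift $\Delta_1$ and weighted range $B_1$ in every layer, and put $r_1=2B_1\sqrt{k/m}$. Then
\[
\rho=\min\big\{D\Delta_1,\ \sqrt{D\Delta_1r_1},\ \sqrt D\,r_1\big\}.
\]
The errors of frozen statistics add linearly in the depth, and those of test-batch statistics add in quadrature.
For $r_1/D<\Delta_1<r_1$ the middle term is the smallest, and in this range the rate decreases as $m^{-1/4}$.
\end{remark}

\begin{remark}
The condition $\rho\le B/G$ holds for every shift once $m\ge4G^2k$.
For a mean-only network with no skip connections and $B$ as given after (A2), $B/G$ also bounds the oscillation of $Lf_\theta$ over all inputs.
The condition then excludes only errors larger than the whole range of the output.
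\end{remark}

\begin{remark}
For one scalar mean, the rule is a single test and its excess risk is at most $\min\{\Delta,4r\}$ on the event $\|\xi\|\le r$.
On the training event used in~\cite{kimura}, $\Delta\le\Lambda_1(|\Delta_\mu|+t_P)$.
Since a minimum is at most any convex combination, taking $r=\min\{t_Q,B\}$ recovers~\eqref{eq:kimura} up to a numerical factor, without the skewness term and without knowing $\Delta_\mu$.
\end{remark}

\subsection{Minimax Lower Bounds for BN TTA}
A \emph{method} is any measurable rule that maps the unlabeled batch to a predictor $\hat f$.
It may use the network and $\theta_P$, and $\hat f$ need not be of the form $f_\theta$.

\begin{theorem}\label{thm:lower}
Let $D\ge1$, $\Delta_0,B>0$, $\delta\le1/10$, $m\ge4k$ and $r=2B\sqrt{k/m}$.
There are a mean-only network of depth $D$ satisfying (A1) with $L=K_l=1$ and (A2) with this $B$, and two test distributions with $\Delta\le\Delta_0$, with the following property.
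For every method, under one of the two distributions,
\[
\mathbb P\Big(\Ex(\hat f)\ge\frac1{26}\min\big\{\sqrt D\,\Delta_0,\sqrt{\Delta_0r},r\big\}\Big)>\delta .
\]
The blocks are linear, with one normalized channel, one bypass channel and a connection from the input.
\end{theorem}

In the mean-only case, and under the conditions of its last sentence, Theorem~\ref{thm:main} is therefore optimal up to a universal constant, jointly in $D$, $m$, $\Delta$, $B$ and $\delta\le1/10$.
The next result identifies the exact constant when bounds on the shift and the variance are given.
Its lower bound uses no skip connections.

\begin{theorem}\label{thm:sharp}
Let $h,\sigma_0>0$. For a fixed network and fixed $\theta_P$, define
\[
\mathcal M_m=\inf_{\hat f}\ \sup\big\{m\,\E\,[\max\{\Ex(\hat f),0\}^2]:\ \Delta\le h/\sqrt m,\ \sigma\le\sigma_0\big\},
\]
where the supremum is over test distributions.
Every network satisfying (A1) and (A2) has
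\[
\limsup_{m\to\infty}\mathcal M_m\le c(h,\sigma_0^2)=\frac{\sqrt{h^4+4h^2\sigma_0^2}-h^2}2,
\]
and the fixed weight $\lambda=1-c(h,\sigma_0^2)/\sigma_0^2$ achieves this bound.
Conversely, for each $\zeta\in(0,1)$ there is a mean-only network with no skip connections, satisfying (A1) and (A2), for which $\liminf_{m\to\infty}\mathcal M_m\ge(1-\zeta)\,c(h,\sigma_0^2)$.
\end{theorem}

The weight of~\cite{kimura} was derived for one layer.
Using it in every layer can lose a factor that grows with the depth, even when it is computed from the true shift and variance of that layer.

\begin{proposition}\label{prp:separation}
Let $D$ be even and $m\ge4Dk$.
There are a linear mean-only network of depth $D$, with exact training statistics, and a location shift for which the following statements hold.
If each layer uses its own one-layer weight $\lambda^*$, the excess risk is at least $D^{3/2}/(2\e\sqrt m)$ with probability at least $1/2$.
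The excess risk of $f^{\mathrm{TTA}}$ with $r=2B\sqrt{k/m}$ is at most $334\,k^{1/4}D^{5/4}/\sqrt m$ with probability at least $1-\delta$.
\end{proposition}

\section{Concluding Remarks}
\subsection{Comparison with Existing Empirical Observations}
The growth of the error with depth agrees qualitatively with the accumulation reported in~\cite{huang}.
A range in which mixing beats both extremes is also observed.
For CIFAR-10-C at batch size $4$, Lim et al.~\cite[Table 1]{lim} report error rates of $18.27\%$ with training statistics, $26.28\%$ with test-batch statistics and $14.51\%$ with the mixture of~\cite{schneider}.
These experiments do not test our exponents, and we have run none of our own.

\subsection{Broader Implications}
Lemma~\ref{lem:mono} holds for each input separately, so it can be averaged over any distribution.
For example, suppose that $\theta_P$ is computed by one pass with $\lambda=0$ over $n$ training inputs that are independent of the weights.
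Lemma~\ref{lem:compare} and the concentration step in the proof of Theorem~\ref{thm:main} then place $\theta_P$ within $2t_P$ of its population value with probability at least $1-\delta/2$, where $t_P$ is the training analogue of $t_Q$.
This is how the training sample size enters $\Delta$.

\subsection{Conclusion}
We obtained a generalization bound for BN TTA that covers all layers, channels, means and variances with a data-driven weight.
For adaptation of the means, we determined the minimax rate and the worst-case asymptotic constant.
Some limitations remain.
The weights $\Lambda_l$ are products of Lipschitz constants evaluated at the smallest allowed scales, and they can be pessimistic for a trained network.
The numerical constants in Theorem~\ref{thm:main} are not optimized, and we do not claim that its dependence on $M$ and $\underline s_l$ is optimal when the scales are adapted.

\begin{thebibliography}{99}
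\bibitem{blanchard} G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526, 2002.
\bibitem{bkz} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{huang} L. Huang, Y. Zhou, T. Wang, J. Luo and X. Liu. Delving into the estimation shift of batch normalization in a network. \emph{CVPR}, 2022.
\bibitem{ioffe} S. Ioffe and C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
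\bibitem{kimura} M. Kimura. Higher-order asymptotics of test-time adaptation for batch normalization statistics. arXiv:2505.16257, 2025.
\bibitem{kirszbraun} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.
\bibitem{li} Y. Li, N. Wang, J. Shi, X. Hou and J. Liu. Adaptive batch normalization for practical domain adaptation. \emph{Pattern Recognition}, 80:109--117, 2018.
\bibitem{lim} H. Lim, B. Kim, J. Choo and S. Choi. TTN: a domain-shift aware batch normalization in test-time adaptation. \emph{ICLR}, 2023.
\bibitem{nguyen} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem{pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16:120--133, 1980.
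\bibitem{schneider} S. Schneider, E. Rusak, L. Eck, O. Bringmann, W. Brendel and M. Bethge. Improving robustness against common corruptions by covariate shift adaptation. \emph{NeurIPS}, 2020.
\bibitem{tautenhahn} U. Tautenhahn. On the method of Lavrentiev regularization for nonlinear ill-posed problems. \emph{Inverse Problems}, 18:191--207, 2002.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{willems} J. C. Willems. Dissipative dynamical systems, part I: general theory. \emph{Arch. Ration. Mech. Anal.}, 45:321--351, 1972.
\bibitem{zhao} E. Zhao, T. Chavdarova and M. Jordan. Learning variational inequalities from data: fast generalization rates under strong monotonicity. arXiv:2410.20649, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof for Lemma~\ref{lem:mono}]
Fix $y$. A prime marks a quantity computed under $\theta'$, and $[x]=x-x'$.
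Consider one channel and let $u=(z-\mu)/s$.
The two components of~\eqref{eq:psi} are $\psi^\mu=-su$ and $\psi^s=\frac12(s-su^2-\epsilon/s)$.
Direct expansion gives
\begin{align*}
[z]^2&=[\mu]^2+2[\mu][su]+[su]^2, & [su]^2&=ss'[u]^2+[s][su^2],\\
2[\mu][\psi^\mu]&=-2[\mu][su], & 2[s][\psi^s]&=[s]^2-[s][su^2]+\epsilon[s]^2/(ss').
\end{align*}
Therefore
\[
[z]^2+2[\mu][\psi^\mu]+2[s][\psi^s]=ss'[u]^2+[\mu]^2+\Big(1+\frac\epsilon{ss'}\Big)[s]^2\ge\underline s^2[u]^2+[\mu]^2+[s]^2 .
\]
The terms of frozen coordinates vanish.
Let $N_l^2=|[z_l]|^2+|[b_l]|^2$ for $l\le D$ and $N_{D+1}=|f_\theta(y)-f_{\theta'}(y)|$, so that $N_1=0$.
Summing over the channels of layer $l$ and using (A1),
\[
N_{l+1}^2\le K_l^2\big(|\underline s_l[u_l]|^2+|[b_l]|^2\big)\le K_l^2\big(N_l^2-|[\theta_l]|^2+2[\theta_l]\cdot[\psi_l]\big).
\]
Multiply by $\Lambda_{l+1}^2$ and sum over $l$.
Since $\Lambda_{l+1}K_l=\Lambda_l$, the sum telescopes to~\eqref{eq:mono}.

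Next, in each channel $s[u]=[z]-[\mu]-u'[s]$, and either $[s]=0$ or $|u'|\le M$.
Hence $N_{l+1}\le K_l\big(N_l+\sqrt{1+M^2}\,|[\theta_l]|\big)$.
It follows that $LN_{D+1}\le\sqrt{1+M^2}\sum_l\Lambda_l|[\theta_l]|$, and Cauchy--Schwarz gives~\eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:compare}]
Let $\Psi(\theta)=m^{-1}\sum_j\psi(Y_j,\theta)$ and order the coordinates as $\mu_1,s_1,\mu_2,s_2,\dots$.
Each coordinate of $\Psi(\theta)+\kappa(\theta-\theta_P)$ depends only on its own variable and on earlier ones, and it is increasing in its own variable.
Its zero is the expression inside $\clip$ in~\eqref{eq:update}.
For a scale, this is the positive root of $(1+\lambda)s^2-2\lambda s_Ps-(1-\lambda)(\hat v+\epsilon)=0$.
Clipping the zero of an increasing function to an interval solves the variational inequality on that interval.
The same reasoning applies to $\theta_Q$. Thus, for all $\theta\in\Theta$,
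\begin{equation}\label{eq:vi}
\ip{\Psi(\hat\theta_\lambda)+\kappa(\hat\theta_\lambda-\theta_P)}{\theta-\hat\theta_\lambda}\ge0,\qquad
\ip{\Psi(\theta_Q)-\xi}{\theta-\theta_Q}\ge0 .
\end{equation}

We treat a third pair along with the two in the statement.
Let $\theta'$ be the estimate with weight $\lambda$ from a batch with one input replaced, let $\Psi'$ be the corresponding average, and put $\phi=\Psi(\theta')-\Psi'(\theta')$.
By (A2), $\|\phi\|\le B/m$.
For each of the three pairs, \eqref{eq:vi} shows that
\[
\ip{\Psi(\theta')+\kappa(\theta'-\theta_P)-\phi}{\theta-\theta'}\ge0\qquad\text{for all }\theta\in\Theta .
\]
Take $\theta=\hat\theta_\lambda$ here, take $\theta=\theta'$ in the first inequality of~\eqref{eq:vi}, and add.
With $d=\hat\theta_\lambda-\theta'$, we obtain $\ip{\Psi(\hat\theta_\lambda)-\Psi(\theta')}d+\kappa\|d\|^2\le-\ip\phi d$.
Averaging~\eqref{eq:mono} over the batch now gives $\Gamma(\hat\theta_\lambda,\theta')^2+(1+2\kappa)\|d\|^2\le-2\ip\phi d$, that is,
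\[
\Gamma(\hat\theta_\lambda,\theta')^2+(1+2\kappa)\Big\|d+\frac\phi{1+2\kappa}\Big\|^2\le\frac{\|\phi\|^2}{1+2\kappa}.
\]
This proves the first two bounds in~\eqref{eq:compare} and the stability claim.
For the first pair it also gives
\begin{align*}
\|\hat\theta_\lambda-\theta_P\|&\le\Big\|d+\frac\phi{1+2\kappa}\Big\|+\Big\|\theta_Q-\theta_P-\frac\phi{1+2\kappa}\Big\|\\
&\le\frac{\kappa\Delta+\|\xi\|}{1+2\kappa}+\frac{(1+\kappa)\Delta+\|\xi\|}{1+2\kappa}=\Delta+\frac{2\|\xi\|}{1+2\kappa}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:fixed}]
Let $g_S=L|f_{\hat\theta_\lambda}-f_{\theta_Q}|$, so that $|\Ex(f_{\hat\theta_\lambda})|\le\int g_S\,dQ$.
Let $Y'$ be a new input, and let $S'$ be the batch with $Y_1$ replaced by $Y'$.
By~\eqref{eq:lip} and Lemma~\ref{lem:compare},
\[
g_S(Y')\le g_{S'}(Y')+\frac{2GB}{m(1+2\kappa)},\qquad 1+2\kappa=\frac{1+\lambda}{1-\lambda}.
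\]
Since $\E\xi=0$ and $\E\|\xi\|^2=v$, symmetry and~\eqref{eq:compare} give
\[
\E g_{S'}(Y')^2=\E\,\Gamma(\hat\theta_\lambda,\theta_Q)^2\le\frac{\kappa^2\Delta^2+v}{1+2\kappa}=E(\lambda).
\]
The first claim follows from the inequalities of Jensen and Minkowski.

In the mean-only case, let $[\cdot]$ denote the difference between the networks $\hat\theta_\lambda$ and $\theta_Q$, and let a bar denote the batch average. Set $\Gamma_0=0$ and
\[
\Gamma_l^2=\Lambda_l^2\,\overline{|[z_l-\mu_l]|^2+|[b_l]|^2},\quad x_l=\Lambda_l\overline{[z_l]},\quad q_l=\Lambda_l\big(\lambda(\mu_{Q,l}-\mu_{P,l})+(1-\lambda)\xi_l\big).
\]
By (A1), $\Lambda_l^2\,\overline{|[z_l]|^2+|[b_l]|^2}\le\Gamma_{l-1}^2$, and so $|x_l|\le\Gamma_{l-1}$.
By~\eqref{eq:update}, $\Lambda_l\overline{[z_l-\mu_l]}=\lambda x_l+q_l$.
Subtracting a constant does not change a batch variance, and hence
\[
\Gamma_l^2\le\Gamma_{l-1}^2-|x_l|^2+|\lambda x_l+q_l|^2 .
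\]
Let $T_l=\sum_{i=0}^{l-1}\lambda^{2i}=1+\lambda^2T_{l-1}$.
For $l\ge2$, Cauchy--Schwarz gives $|\lambda x_l+q_l|^2\le T_l(|x_l|^2/T_{l-1}+|q_l|^2)$.
Since $T_l\ge T_{l-1}$ and $|x_l|\le\Gamma_{l-1}$, we get $\Gamma_l^2/T_l\le\Gamma_{l-1}^2/T_{l-1}+|q_l|^2$.
Also $\Gamma_1^2\le|q_1|^2$.
Therefore $\Gamma(\hat\theta_\lambda,\theta_Q)^2\le\Gamma_D^2\le T_D\sum_l|q_l|^2$, and the expectation of the right-hand side is $(1-\lambda^{2D})E(\lambda)$.

Finally, $c=c(\Delta,v)$ is the positive root of $c^2=\Delta^2(v-c)$.
Thus $0<c<v$ and $(\Delta^2+v+c)(v-c)=v^2$.
It follows that $(1-\lambda^2)(E(\lambda)-c)=(\Delta^2+v+c)(\lambda-\lambda^\circ)^2$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:transfer}]
If $p>m$, the event is empty because $\int g_S\,dQ\le A$ on $\Omega$.
Let $p\le m$, and form $S'$ by replacing $Y_1,\dots,Y_p$ with independent copies $Y_1',\dots,Y_p'$.
Then $|g_S-g_{S'}|\le p\omega$.
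On $\Omega$, the average of $g_{S'}$ over $S'$ is therefore at most $a'=a+pA/m+p\omega$.
Since $S'$ has the law of $S$,
\[
\E\Big[1_\Omega\Big(\int g_S\,dQ\Big)^p\Big]=\E\Big[1_\Omega\prod_{i=1}^pg_S(Y_i')\Big]
\le\E\Big[1\Big\{\frac1m\sum_jg_S(Y_j)\le a'\Big\}\prod_{i=1}^p\big(g_S(Y_i)+p\omega\big)\Big].
\]
By symmetry, the last product may be replaced by its average over all $p$-element subsets of the batch.
By Maclaurin's inequality, this average is at most $(m^{-1}\sum_jg_S(Y_j)+p\omega)^p$.
The expectation is thus at most $(a'+p\omega)^p$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
The vector $\xi$ is an average of $m$ i.i.d.\ centered vectors in a Hilbert space, each of norm at most $B$ and with second moment $\sigma^2$.
For such an average, the Bernstein form of~\cite[Theorem 3.4]{pinelis} states that
\[
\mathbb P(\|\xi\|\ge t)\le2\exp\Big(-\frac{mt^2}{2\sigma^2+2Bt/3}\Big).
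\]
Also $\|\xi\|\le B$ always.
By~\eqref{eq:r}, the event $\Omega_*=\{\|\xi\|\le r\}$ has probability at least $1-2\e^{-k}$.

Write $\theta^{j}=\hat\theta_{\lambda_j}$ and $\kappa_j=2^j-1$, so that $1+2\kappa_j\ge2^j$.
Say that $j$ \emph{passes} if~\eqref{eq:rule} is false.
Define the deterministic index $j_*=\min\{j\ge0:2^j\Delta>r\}$, with $j_*=\infty$ if $\Delta=0$.
On $\Omega_*$, \eqref{eq:compare} gives $\|\theta^j-\theta_P\|\le\Delta+2r2^{-j}$, so every $j<j_*$ passes.

Suppose first that $j_*>J$.
Then $\hat\lambda=1$ on $\Omega_*$, and $|\Ex(f^{\mathrm{TTA}})|\le G\Delta$ by~\eqref{eq:lip}.
Since $G^2\Delta\le2^J\Delta\le r$ and $G\ge1$, we have $G\Delta=\rho$, and the bound holds.

Suppose now that $j_*\le J$, and let $\eta=2^{-j_*}$.
Then $\eta\le\min\{1,\Delta/r\}$ and $r<2^J\Delta\le2G^2\Delta$. Hence
\begin{equation}\label{eq:eta}
r^2\eta\le\min\{r^2,\Delta r\}\le2\rho^2 .
\end{equation}
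Let $\hat\jmath$ be the first index in $\{0,\dots,J\}$ that does not pass, or $J$ if all pass.
On $\Omega_*$ we have $\hat\jmath\ge j_*$.
We connect $\theta_Q$ to $\theta^{\hat\jmath}$ by a chain. Set $\eta_i=2^{-i}\eta$ and
\[
g_0=L|f_{\theta^{j_*}}-f_{\theta_Q}|,\qquad g_i=L|f_{\theta^{j_*+i}}-f_{\theta^{j_*+i-1}}|\quad(1\le i\le J-j_*).
\]
On $\Omega_i=\Omega_*\cap\{\hat\jmath\ge j_*+i\}$, the vector $\phi$ of Lemma~\ref{lem:compare} for the $i$th link has norm at most $3r$.
For $i=0$, this holds because $\kappa_{j_*}\Delta\le2r$, by the minimality of $j_*$ or by $\kappa_0=0$.
For $i\ge1$, it holds because $j=j_*+i-1$ passes and $\kappa_{j+1}-\kappa_j=2^j$.
By~\eqref{eq:compare} and~\eqref{eq:lip}, on $\Omega_i$,
\[
\frac1m\sum_{j=1}^mg_i(Y_j)\le3r\sqrt{\eta_i},\qquad \sup_yg_i(y)\le6Gr\eta_i\le6GB\eta_i .
\]
Each $g_i$ is defined by deterministic weights.
By Lemma~\ref{lem:compare}, replacing one input changes it by at most $2GB(\eta_i+2\eta_i)/m=6GB\eta_i/m$.
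Apply Lemma~\ref{lem:transfer} with $p=k+i$.
Outside an event of probability $\e^{-k-i}$, on $\Omega_i$ we have
\[
\int g_i\,dQ\le\e\Big(3r\sqrt{\eta_i}+\frac{18(k+i)GB\eta_i}m\Big).
\]
The total failure probability is at most $(2+(1-\e^{-1})^{-1})\e^{-k}\le4\e^{-k}\le\delta$.

If all indices pass, the rule returns $\theta_P$ in place of $\theta^J$.
This adds at most $G\|\theta^J-\theta_P\|\le3Gr2^{-J}\le3r2^{-J/2}\le3r\sqrt\eta$ to the error.
Summing the links, and using $\sum_{i\ge0}(k+i)2^{-i}=2k+2\le3k$ (as $k\ge2$), we obtain
\[
|\Ex(f^{\mathrm{TTA}})|\le\Big(3+\frac{3\e}{1-2^{-1/2}}\Big)r\sqrt\eta+\frac{54\e\,GBk\,\eta}m .
\]
The stated bound follows from~\eqref{eq:eta}.
If $r=2B\sqrt{k/m}$, its second term equals $73.5\,G\rho^2/B$, which is at most $74\rho$ when $\rho\le B/G$.
\end{proof}

The two lower bounds share a construction.
Given $0<\alpha\le a$, put $a_l=\min\{l\alpha,a\}$, and define $\chi_l\ge0$ by
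\[
\chi_1=0,\qquad \chi_{l+1}^2=a_l^2+\chi_l^2-(a_{l+1}-\alpha)^2 .
\]
This is possible because $0\le a_{l+1}-\alpha\le a_l$.
Let $O_l$ be the planar rotation that maps $(a_l,\chi_l)$ to $(a_{l+1}-\alpha,\chi_{l+1})$.
We let it act on $\R^N\times\R^N$ as $O_l\otimes I_N$.
By induction, $a_l^2+\chi_l^2=\sum_{i\le l}(2\alpha a_i-\alpha^2)$, and we set
\begin{equation}\label{eq:H}
H^2=a_D^2+\chi_D^2=\sum_{l=1}^D(2\alpha a_l-\alpha^2).
\end{equation}
Under $Q_t$, the vector $y\in\{\pm N^{-1/2}\}^N$ has independent coordinates and mean $t$, and the label is $Ht$.
The loss is the Euclidean distance to the label, and the training distribution is $Q_0$.
We take $\gamma_l=s_{P,l}$ and $\beta_l=0$, so that $\mathrm{BN}_l(z)=z-\mu_l$.
Both networks below have $\theta_P=0$ and, for the values of $t$ used,
\begin{equation}\label{eq:oracle}
f_{\theta_{Q_t}}\equiv Ht,\qquad \Delta=\sqrt D\,\alpha|t| .
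\end{equation}
Given a predictor $\hat f$, let $\hat t=H^{-1}\int\hat f\,dQ_0$.
The density of the input under $Q_t$ with respect to $Q_0$ is at least $(1-\sqrt N|t|)^N$ when $\sqrt N|t|\le1$.
Thus~\eqref{eq:oracle} and Jensen's inequality give
\begin{equation}\label{eq:reduce}
\Ex(\hat f)=\int|\hat f-Ht|\,dQ_t\ge(1-\sqrt N|t|)^N\,H|\hat t-t| .
\end{equation}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Take $N=1$, $F_0(y)=(\alpha y,0)$ and
\[
F_l(x,b,y)=(a_{l+1}y,0)+O_l(x-a_ly,\ b)\quad(1\le l<D),\qquad
F_D(x,b,y)=-\frac{a_D(x-a_Dy)+\chi_Db}H .
\]
These maps are $1$-Lipschitz in $(x,b)$.
For every $\theta$, neither $z_l-a_ly$ nor $b_l$ depends on $y$.
Hence (A2) holds with the constant $2a\sqrt D$.

Under $\theta_{Q_t}$ we claim that $\mu_l=\alpha t$ and $(z_l-\mu_l-a_ly,\ b_l)=-(a_l,\chi_l)t$.
This is clear for $l=1$.
If it holds for $l$, then $z_{l+1}=a_{l+1}y-(a_{l+1}-\alpha)t$ and $b_{l+1}=-\chi_{l+1}t$, which gives the claim for $l+1$.
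This proves~\eqref{eq:oracle}.

Choose
\[
a=\frac B{2\sqrt D},\qquad \tau=\frac14\sqrt{\frac km}\le\frac18,\qquad \alpha=\min\Big\{a,\frac{\Delta_0}{\sqrt D\,\tau}\Big\},\qquad t=\pm\tau .
\]
Then $\sqrt D\,a\tau=r/16$ and $\Delta=\min\{\Delta_0,r/16\}$.
Since $a_l\ge\alpha$ and $a_l\ge(l/D)\min\{D\alpha,a\}$, \eqref{eq:H} gives $H^2\ge\frac12D\alpha\min\{D\alpha,a\}$. Therefore
\[
\tau^2H^2\ge\frac12\min\Big\{D\Delta^2,\frac{\Delta r}{16}\Big\}\ge\frac1{512}\min\{D\Delta_0^2,\Delta_0r,r^2\}.
\]
The Kullback--Leibler divergence between the two laws of the unlabeled batch is
\[
\mathrm{KL}=m\tau\ln\frac{1+\tau}{1-\tau}\le3m\tau^2=\frac{3k}{16}.
\]
Every test between two laws errs with probability at least $\frac14\e^{-\mathrm{KL}}$ under one of them~\cite[Theorem 2.2]{tsybakov}.
With $x=\ln(1/(4\delta))\ge\ln2.5$, we have $k\le x+1+\ln16<16x/3$, so this probability exceeds $\delta$.
Apply this to the test given by the sign of $\hat t$.
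Under one of the two laws, $|\hat t-t|\ge\tau$ with probability greater than $\delta$.
On that event, \eqref{eq:reduce} gives $\Ex(\hat f)\ge\frac78\tau H$.
The claim follows since $\frac78\cdot512^{-1/2}>\frac1{26}$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:sharp}]
The upper bound follows from Proposition~\ref{prp:fixed}.
Indeed, $E(\lambda)$ is nondecreasing in $\Delta$ and $v$, we have $c(h/\sqrt m,\sigma_0^2/m)=c(h,\sigma_0^2)/m$, and the remaining term is $O(1/m)$.

For the lower bound, choose $\sigma_1<\sigma_0$ such that $c_1=c(h,\sigma_1^2)>(1-\zeta)c(h,\sigma_0^2)$. Set
\[
a=\frac{\sigma_1}{\sqrt D},\qquad\alpha=\frac{c_1}{\sigma_1\sqrt D},\qquad q=\frac{h\sigma_1}{c_1},\qquad \nu_l=\Big(a^2-a_l^2+\frac1{lD^2}\Big)^{1/2}.
\]
The ratio $a/\alpha=\sigma_1^2/c_1>1$ does not depend on $D$, and $a_l=a$ for $l\ge a/\alpha$.
Using $c_1^2=h^2(\sigma_1^2-c_1)$, we find that, as $D\to\infty$,
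\[
\sum_{l=1}^D(a_l^2+2\nu_l^2)\to\sigma_1^2,\qquad
\frac{H^2q^2}{1+q^2}\to\Big(2c_1-\frac{c_1^2}{\sigma_1^2}\Big)\frac{h^2\sigma_1^2}{c_1^2+h^2\sigma_1^2}=c_1 .
\]
Fix $D$ so large that the first quantity is below $\sigma_0^2$ and the second is above $(1-\zeta)c(h,\sigma_0^2)$.
The dimension $N$ is chosen at the end.

We now build the network.
Append to $y$ an independent uniform sign $\eta$, which does not affect~\eqref{eq:reduce}. Define
\[
p_l(y,\eta)=\big(a_ly,\ 0,\ \nu_l\eta\,(y,1)\big)\in\R^N\times\R^N\times\R^{N+1}.
\]
Since $|y+y'|^2+|y-y'|^2=4$,
\[
|p_l(y,\eta)-p_l(y',\eta')|^2=(a_l^2+\nu_l^2)|y-y'|^2+2\nu_l^2|y+y'|^2\,1\{\eta\ne\eta'\}.
\]
For distinct inputs this is positive and strictly decreasing in $l$, because both $a_l^2+\nu_l^2$ and $\nu_l^2$ are.
Let $O_l^\eta=\operatorname{diag}(1,\eta)\,O_l\operatorname{diag}(1,\eta)$ and $F_0=p_1$.
For $o=(o_1,o_2)\in\R^N\times\R^N$ with $|o|\le\varrho$, define
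\begin{align*}
F_l\big(p_l(y,\eta)+(o,0)\big)&=p_{l+1}(y,\eta)+(O_l^\eta o,0)\qquad(1\le l<D),\\
F_D\big(p_D(y,\eta)+(o,0)\big)&=-(a_Do_1+\eta\chi_Do_2)/H .
\end{align*}
Each map is $1$-Lipschitz on the piece belonging to one input, and it strictly reduces the distances between the finitely many centers.
For small enough $\varrho>0$, the pieces are disjoint and each map is $1$-Lipschitz on their union.
By Kirszbraun's theorem~\cite{kirszbraun}, a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to a $1$-Lipschitz map on the whole space.
We obtain a network with no skip connections and $L=K_l=1$.
It satisfies (A2) because the input set is finite.

Let $|t|\le q/\sqrt m$, with $m$ so large that $Hq/\sqrt m\le\varrho$.
By induction on $l$, under $\theta_{Q_t}$,
\[
z_l=p_l-\big((a_l-\alpha)t,\ \eta\chi_lt,\ 0\big),\qquad\mu_l=(\alpha t,0,0),\qquad z_l-\mu_l=p_l-(a_lt,\ \eta\chi_lt,\ 0).
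\]
The last offset has norm at most $H|t|\le\varrho$, so the formulas for $F_l$ apply at each step.
This proves~\eqref{eq:oracle}, and $\Delta\le\sqrt D\,\alpha q/\sqrt m=h/\sqrt m$.
Moreover, $\sigma^2\le\sum_l(a_l^2+2\nu_l^2+\chi_l^2|t|^2)\le\sigma_0^2$ for large $m$.
All these distributions $Q_t$ are therefore admissible.

By~\eqref{eq:reduce}, it remains to show that
\[
V_N=\liminf_{m\to\infty}\ \inf_{\hat t}\sup_{|t|\le q/\sqrt m}m\,\E|\hat t-t|^2
\quad\text{satisfies}\quad\liminf_{N\to\infty}V_N\ge\frac{q^2}{1+q^2}.
\]
This is a version of Pinsker's bound~\cite{pinsker}, and we include the argument.
Put $u=\sqrt{mN}\,t$, so that the constraint is $|u|^2\le Nq^2$ and the loss is $|\hat u-u|^2/N$.
By projection, we may assume $|\hat u|^2\le Nq^2$.
Given $\zeta'>0$, take a smooth density supported in some interval $[-R,R]$, with second moment below $q^2$ and Fisher information at most $q^{-2}+\zeta'$.
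Such a density is obtained by multiplying a centered Gaussian density of variance slightly below $q^2$ by the square of a wide smooth cutoff and normalizing.
Draw the $u_i$ independently from it, and let $m>R^2$.

The $i$th coordinates of the batch are, after scaling, $m$ signs with mean $u_i/\sqrt m$.
Their Fisher information about $u_i$ is at most $(1-R^2/m)^{-1}$, and the rest of the batch is independent of them and of $u_i$.
The van Trees inequality~\cite{gill} bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the expected sample information.
Values of $u$ outside the ball contribute at most $(q+R)^2\,\mathbb P(|u|^2>Nq^2)$ to the Bayes risk. Hence
\[
V_N\ge\frac1{1+q^{-2}+\zeta'}-(q+R)^2\,\mathbb P(|u|^2>Nq^2).
\]
The last probability tends to $0$ as $N\to\infty$ by the law of large numbers.
Choosing $\zeta'$ small and then $N$ large gives $\liminf_m\mathcal M_m\ge H^2V_N\ge(1-\zeta)c(h,\sigma_0^2)$.
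\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:separation}]
Let $\mathcal Y=[-2,2]$, $z_1=y$, $z_{l+1}=z_l-\mu_l+y$ and $f_\theta=z_D-\mu_D$.
The training input is a uniform sign, so $\theta_P=0$.
The test input is a uniform sign plus $t=\sqrt{D/m}$.
The label is $D$ times the sign, and the loss is the absolute error.
Then $\mu_{Q,l}=t$ for all $l$, and $f_{\theta_Q}(y)=D(y-t)$ has risk zero.
Under $\theta_Q$, the input of layer $l$ has variance $l^2$ and zero skewness.
Its one-layer weight is thus
\[
\lambda_l^*=\frac{l^2/m}{t^2+l^2/m}=\frac{l^2}{l^2+D}.
\]
Let $\bar Y$ be the batch mean and $x_l=l\bar Y-\sum_{i\le l}\hat\mu_i$, with $x_0=0$.
The batch mean of $z_l$ is $x_{l-1}+\bar Y$, so the update gives $x_l=\lambda_l^*(x_{l-1}+\bar Y)$.
Hence $x_D=W\bar Y$, where $W=\sum_{l=1}^D\prod_{i=l}^D\lambda_i^*\le D$.
For $l>D/2$,
\[
\prod_{i=l}^D\lambda_i^*\ge\exp\Big(-\sum_{i=D/2+1}^D\frac D{i^2}\Big)\ge\e^{-1},
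\]
and so $W\ge D/(2\e)$.
The excess risk is $|Dt-(D-W)\bar Y|$.
It is at least $Wt\ge D^{3/2}/(2\e\sqrt m)$ on the event $\bar Y\le t$, which has probability at least $1/2$.

For the second claim, (A2) holds with $B=4D^{3/2}$, and $\Delta=D/\sqrt m$.
Since $m\ge4Dk$, we have $\rho\le r\le B/\sqrt D$.
Theorem~\ref{thm:main} then bounds the excess risk by $118\sqrt{\Delta r}=118\sqrt8\,k^{1/4}D^{5/4}/\sqrt m$, and $118\sqrt8<334$.
\end{proof}

\end{document}
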